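\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{D}{Definition}
\newtheorem{asum}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\LL}{{\mathcal{L}^2}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle_n}
\DeclareMathOperator{\tr}{tr}

\title{A Second-Moment Proof of the Consistency of\\ Smooth Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

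\begin{abstract}
Smooth flow matching (SFM), introduced by Tan and Zhang, generates synthetic curves from a sample in which each curve is seen at a few random times. Its main guarantee gives a convergence rate for the latent correlation function of a Gaussian copula process and Wasserstein consistency of the generated curves. The existing proof relies on Sobolev regularity of the vector field, empirical process theory, and the asymptotic theory of penalized splines. We give a short, self-contained proof that needs none of these. Sampling error is controlled by two variance computations, one for a chi-square statistic and one for an average of basis functions. We obtain the same rate with no logarithmic loss and no sample splitting. We also remove a boundedness hypothesis that the true vector field cannot satisfy.
\end{abstract}

\noindent{\it Keywords:} Flow matching, Gaussian copula, Penalized spline, Sparse functional data, Wasserstein distance

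\section{Introduction}

In many longitudinal studies each subject is measured only a few times, and inference must pool information over subjects \citep{yao2005}. When the records cannot be shared, one would like to release synthetic curves with nearly the same distribution. \citet{tan2025} proposed \emph{smooth flow matching} (SFM) for this purpose. The method models the data as a copula process \citep{wilson2010} and learns the marginals by flow matching \citep{lipman2023,liu2023}. It then runs the fitted flow backward and smooths products of the resulting scores to estimate the latent correlation function $\rho$.

The main guarantee for SFM is Theorem~5 of \citet{tan2025}. For $n$ subjects with boundedly many observations each, it bounds the squared error of $\hat\rho$ by the squared error of the vector field plus a term of order $n^{-2/3}$, and concludes that the generated law is consistent in Wasserstein distance. The proof first establishes Sobolev regularity of the true field and applies Vapnik--Chervonenkis theory. It then studies the smoothness of an auxiliary random kernel in order to invoke the covariance rate of \citet[Corollary~4.4]{xiao2020}, itself the outcome of a substantial analysis of penalized splines.

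We know of no other proof. Among related results, \citet{terada2026} obtain oracle inequalities for covariance estimation from a modified Talagrand inequality. Their responses are observed directly, and their bounds carry logarithmic factors. \citet{shikhman2026} proves consistency of function-space flow matching as the observation of each curve is refined, whereas here the design stays sparse.

In this article we prove the theorem directly, including the consistency of the vector field on which it depends. Three observations shorten the argument. First, the flow matching loss is the mean square of a Lipschitz function of the pair (time, value), and the estimated scores are also Lipschitz in this pair. One comparison of empirical and population norms therefore handles both the vector field and the reuse of the data. Second, we compare $\hat\rho$ with $\rho$ itself, in the norm defined by the smoothing criterion. In that norm the variance of an average already gives the rate. Third, the criterion contains the squared scores, so the same norm controls the trace of $\hat\rho$, which is what Wasserstein convergence requires. Table~\ref{tab} sets the two proofs side by side.

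\begin{table}[ht]
\centering\footnotesize
\caption{Ingredients of the two proofs}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l>{\raggedright\arraybackslash}p{6.2cm}>{\raggedright\arraybackslash}p{5.4cm}}
\hline
\textbf{Step}&\textbf{\citet{tan2025}}&\textbf{This article}\\\hline
Flow maps&Continuity equation; Alekseev--Gr\"obner formula; Gr\"onwall's inequality&Chain rule; Gr\"onwall's inequality\\
Vector field&Sobolev regularity of $V$; VC dimension; Glivenko--Cantelli theorem&Mollification; mean of a chi-square statistic\\
Correlation&Smoothness of an auxiliary kernel; rate theorem of \citet{xiao2020}&Variance of an average; optimality of $\hat\rho$\\
Generation&Trace formula for Gaussian $W_2$ and a continuity theorem&Adding independent Gaussian noise\\\hline
\end{tabular}
\end{table}

The estimators, and the division of the analysis into flow, correlation and generation, are due to \citet{tan2025}. Gr\"onwall bounds for learned flows are standard \citep{albergo2023,benton2024}. Controlling the design and the noise in a penalized norm is familiar from kernel ridge regression \citep{caponnetto2007}. Our norm comparison adapts the multiscale partitions used for empirical measures by \citet{dudley1969} and \citet{fournier2015}; see \citet{geer2014} for such comparisons based on entropy. The link between the trace norm and Gaussian Wasserstein distance is known \citep{powers1970,masarotto2019}. Our two approximation lemmas use the spline operator of \citet{schoenberg1946} and the local polynomial argument of \citet{campanato1964}. We prove what we need from these sources and otherwise use only textbook facts.

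Section~\ref{sec:flow} describes the model and its flow. Section~\ref{sec:sfm} recalls the estimators, states the results, and compares the hypotheses with the original ones. Section~\ref{sec:disc} discusses the scope of the argument. All proofs are in Appendix~\ref{sec:proofs}.

\section{Pointwise Flows for Gaussian Copula Data}\label{sec:flow}

We rescale the time interval to $\cS=[0,1]$. The standard normal distribution function is $\Phi$, and $\partial_l$ is differentiation in the $l$th argument. We write $a\lesssim b$ for $a\le Cb$ with $C$ nonrandom and independent of $n$, and $a\asymp b$ if also $b\lesssim a$. For a possibly random $r_n>0$, $Y_n=O_p(r_n)$ means that $Y_n/r_n$ is bounded in probability. The quadratic Wasserstein distance between the laws of two random elements of $\LL(\cS)$ is denoted by $W_2$.

\subsection{The Model and Its Vector Field}

Let $X$ be a jointly measurable process on $\cS$ with continuous marginal distribution functions $F_t$ and $\sup_t\E|X(t)|<\infty$. We take $X$ to be a \emph{Gaussian copula process}: $Z(t):=\Phi^{-1}\circ F_t(X(t))$ is a centered Gaussian process with correlation function $\rho$.

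Let $N$ be standard normal and independent of $X$, and put $Z_u(t)=(1-u)N+uX(t)$ for $u\in[0,1]$. The target of flow matching is $V(u,t,x)=\E\{X(t)-N\mid Z_u(t)=x\}$. Thus $V(1,t,x)=x$, and for $u<1$ Bayes' formula gives
\begin{equation}\label{V}
V(u,t,x)=\frac{\E[\{X(t)-x\}\Phi'(\omega)]}{(1-u)\,\E\,\Phi'(\omega)},\qquad \omega=\frac{x-uX(t)}{1-u}.
\end{equation}
The error of another field $U$ is measured by
\[
\cR^2(U,V)=\int_0^1\!\!\int_\cS\E\{(U-V)(u,t,Z_u(t))\}^2\dd t\dd u .
\]
When $U$ is an estimator, the training data are held fixed in this expectation.

\subsection{Stability of the Flow}

\begin{D}[Regular Field]
A measurable field $U:[0,1]\times\cS\times\R\to\R$ is \emph{$K$-regular} if, for all $u$ and $t$, $|U(u,t,0)|\le K$ and $U(u,t,\cdot)$ is $K$-Lipschitz.
\end{D}

For such a field and fixed $t$, the equation $\partial_uy_u=U(u,t,y_u)$ has a unique absolutely continuous solution through any point. The forward map $\phi^U_t:y_0\mapsto y_1$ is an increasing homeomorphism of $\R$, and its inverse $\psi^U_t$ is obtained by solving the equation backward. For any absolutely continuous path $z$ and $a,b\in\{0,1\}$, Gr\"onwall's inequality reads
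\begin{equation}\label{gron}
|y_b-z_b|\le e^K\Big\{|y_a-z_a|+\int_0^1|\partial_uz_u-U(u,t,z_u)|\dd u\Big\}.
\end{equation}
Taking for $z$ the zero path or another solution, we see that $\phi_t^U(x)$ and $\psi^U_t(x)$ are bounded in absolute value by $e^K(K+|x|)$ and are $e^K$-Lipschitz in $x$. Likewise, they are $e^K\Lambda$-Lipschitz in $t$ if $U$ is $\Lambda$-Lipschitz in $t$.

\begin{Proposition}[Transport and Stability]\label{prop}
Suppose that $V$ is Lipschitz in $x$, uniformly in $(u,t)$. Then $V$ is $K_0$-regular for some $K_0$, and $X(t)=\phi^V_t(Z(t))$. In particular, $|X(t)|\lesssim1+|Z(t)|$. For every $K$-regular $U$, both
\[
\int_\cS\E\{\phi^U_t(Z(t))-X(t)\}^2\dd t\quad\text{and}\quad\int_\cS\E\{\psi^U_t(X(t))-Z(t)\}^2\dd t
\]
are at most $e^{2K}\cR^2(U,V)$.
\end{Proposition}

\section{The Estimators and Their Consistency}\label{sec:sfm}

We observe $(T_{ij},X_{ij})$ for $i\le n$ and $j\le J_i$, where $X_{ij}=X_i(T_{ij})$. For a function $g(t,x)$ and an array $Y=(Y_{ijk})$, set
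\[
P_ng=\frac1n\sum_{i=1}^n\frac1{J_i}\sum_{j=1}^{J_i}g(T_{ij},X_{ij}),\qquad
\av{Y}=\frac1n\sum_{i=1}^n\frac1{J_i^2}\sum_{j,k=1}^{J_i}Y_{ijk}.
\]
Inside $\av{\cdot}$, a kernel $f$ stands for the array $f(T_{ij},T_{ik})$. We write $P$ for the law of $(T_{11},X_{11})$. All splines below are tensor-product cubic splines with equally spaced knots.

\subsection{Estimating the Vector Field}

Fix a constant $K$, a radius $M_n\le Kn^{1/4}$, and an interval $\mathcal X=[-a_n,a_n]$. Let $\mathcal V_n$ consist of the $K$-regular fields that are splines on $[0,1]\times\cS\times\mathcal X$ with $L_V$ basis functions per direction, vanish for $x\notin\mathcal X$, and have $\LL$ and $\mathcal W_1^\infty$ norms at most $M_n$. The latter norm is the largest supremum norm of the field and its first derivatives. The SFM estimator $\hat V$ minimizes $P_ng_U^2+\cJ(U)$ over $U\in\mathcal V_n$, where
\begin{align*}
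g_U(t,x)&=\Big[\int_0^1\E\{x-N-U(u,t,(1-u)N+ux)\}^2\dd u\Big]^{1/2},\\
\cJ(U)&=\int_{\mathcal X}\!\int_\cS\!\int_0^1\{\lambda_u(\partial_u^2U)^2+\lambda_t(\partial_t^2U)^2+\lambda_x(\partial_x^2U)^2\}\dd u\dd t\dd x .
\end{align*}
The class $\mathcal V_n$ is contained in
\[
\mathcal U_n=\{U:\ U\text{ is $K$-regular and $Kn^{1/4}$-Lipschitz in }t\}.
\]

\subsection{Estimating the Correlation and Generating Curves}

Write $\hat\phi_t=\phi_t^{\hat V}$ and $\hat\psi_t=\psi^{\hat V}_t$. Form the scores $\hat Z_{ij}=\hat\psi_{T_{ij}}(X_{ij})$ and their products $G_{ijk}=\hat Z_{ij}\hat Z_{ik}$. The estimator $\hat\rho$ minimizes
\begin{equation}\label{crit}
\av{(G-f)^2}+\cJ_\rho(f),\qquad \cJ_\rho(f)=\lambda_1\|\partial_1^2f\|_\LL^2+\lambda_2\|\partial_2^2f\|_\LL^2,
\end{equation}
over symmetric positive semidefinite spline kernels with $L_\rho$ basis functions per direction. As in \citet{tan2025}, the terms with $j=k$ are included. A synthetic curve is $\tilde X(t)=\hat\phi_t(\tilde Z(t))$, where, given the data, $\tilde Z$ is a centered Gaussian process with covariance $\hat\rho$. Wasserstein distances refer to these conditional laws.

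\subsection{Consistency}

\begin{asum}\label{a1}
The $J_i$ are nonrandom, bounded, and at least $2$. The $T_{ij}$ are i.i.d.\ and independent of the curves, with a density $p_T$ bounded away from $0$ and $\infty$ on $\cS$.
\end{asum}

\begin{asum}\label{a2}
The $X_i$ are independent copies of the process $X$ of Section~\ref{sec:flow}, and $\rho\in C^2(\cS\times\cS)$.
\end{asum}

\begin{asum}\label{a3}
The field $V$ is Lipschitz in $x$, uniformly in $(u,t)$.
\end{asum}

Each of these follows from the hypotheses of Theorem~5 of \citet{tan2025}. We do not need their smoothness conditions on $p_T$ or on the marginal densities.

\begin{Theorem}[Vector Field]\label{thmV}
Let Assumptions~\ref{a1}--\ref{a3} hold. Suppose that $K>K_0$, $M_n\to\infty$, $a_n\to\infty$, $a_n=o(L_V)$, and $\max\{\lambda_u,\lambda_t,\lambda_x\}\to0$. Then the SFM estimator satisfies $\E\,\cR^2(\hat V,V)\to0$.
\end{Theorem}

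Any sequence $L_V\to\infty$ is allowed here, with $a_n=L_V^{1/2}$ for instance. The main result is the following.

\begin{Theorem}[Latent Correlation and Generated Curves]\label{thm}
Let Assumptions~\ref{a1}--\ref{a3} hold, with $\lambda_1\asymp\lambda_2\asymp n^{-2/3}$ and $L_\rho\gtrsim n^{1/6}$. Let $\hat V$ be the SFM estimator, or any other estimator with values in $\mathcal U_n$. Then
\begin{equation}\label{rate}
\|\hat\rho-\rho\|_\LL^2+\int_\cS\{\hat\rho(t,t)-1\}^2\dd t=O_p\big(\cR^2(\hat V,V)+n^{-2/3}\big).
\end{equation}
Moreover, $W_2(X,\tilde X)=o_p(1)$ whenever $\cR(\hat V,V)=o_p(1)$, and in particular for SFM tuned as in Theorem~\ref{thmV}.
\end{Theorem}

The original rate is written as $\cR^2(\hat V,V)+(n\bar J^2)^{-2/3}+n^{-1}$, where $\bar J=n^{-1}\sum_iJ_i$. The $J_i$ are assumed bounded there as well, so this is the rate in \eqref{rate}. For the same reason, the range prescribed there for the penalties forces $\lambda_1\asymp\lambda_2\asymp n^{-2/3}$. The condition $\lambda_kL_\rho^4\ge C$ of their Assumption~S1 then gives $L_\rho\gtrsim n^{1/6}$. We do not use their upper bounds on $L_\rho$ and $L_V$.

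\begin{remark}[The Boundedness Conditions]\it
The original statement also asks that $V$ be bounded. This cannot hold, because \eqref{V} gives $V(0,t,x)=\E X(t)-x$. We keep only the Lipschitz condition. It holds, for example, for normal marginals with variances bounded away from $0$ and $\infty$, where $V$ is affine in $x$ with bounded slope.

\citet{tan2025} also bound the $\LL$ and $\mathcal W_1^\infty$ norms of $\hat V$, without specifying a radius. Any ball of fixed radius $K$ lies in $\mathcal U_n$, however the splines are extended beyond $\mathcal X$, so \eqref{rate} covers that reading. But $|\hat V|\le K$ implies $\cR^2(\hat V,V)\ge\iint\E\{|V(u,t,Z_u(t))|-K\}_+^2\dd t\dd u>0$. The radius must therefore grow for $\hat V$ to be consistent. Theorem~\ref{thmV} makes this explicit, while retaining the fixed bound on $\partial_x\hat V$ that the original proof uses.
\end{remark}

\begin{remark}[Data Reuse and the Trace]\it
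Our argument supplies two steps that are missing from the original proof. That proof applies the result of \citet{xiao2020} conditionally on $\hat\psi$, although $\hat\psi$ is computed from the same curves. Lemma~\ref{lemP} accounts for this dependence. It also infers Wasserstein convergence of Gaussian laws from operator-norm convergence of their covariances, which is not sufficient in infinite dimensions \citep[Section~4]{masarotto2019}. The diagonal term in \eqref{rate} provides the required convergence of traces.
\end{remark}

\section{Discussions}\label{sec:disc}

Second moments suffice because the sparse design calls for fairly heavy smoothing. The effective dimension of \eqref{crit} is of order $n^{1/3}$, and its square is still $o(n)$, so no matrix concentration inequality is needed. Designs with $J_i\to\infty$ are outside both the original theorem and ours. Like the original, our result concerns the exact loss and exact flows, without Monte Carlo or discretization error. Theorem~4 of \citet{tan2025} also discusses more general bases and fields and asserts Sobolev regularity of $V$. The main theorem does not need these statements, and we make no claim about them.

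\appendix
\section{Theoretical Proofs}\label{sec:proofs}

For a constant $c$, let $\cG_n(c)$ be the class of functions on $\cS\times\R$ such that
\[
|g(t,x)|\le c(1+|x|),\qquad |g(t,x)-g(t',x')|\le c\,(n^{1/4}|t-t'|+|x-x'|).
\]
The three lemmas used below are proved in Section~\ref{sec:lemmas}.

\subsection{Proof of Proposition~\ref{prop}}
\begin{proof}
If $L$ is the Lipschitz constant of $V$, then
\[
|V(u,t,0)|\le\E|V(u,t,Z_u(t))|+L\,\E|Z_u(t)|\le(1+L)\{1+\E|X(t)|\},
\]
so $V$ is $K_0$-regular for some $K_0$.

Fix $t$ and let $z$ solve $\partial_uz_u=V(u,t,z_u)$ with $z_0=Z(t)$. For $u<1$, the distribution function of $Z_u(t)$ is $H(u,x)=\E\,\Phi(\omega)$, with $\omega$ as in \eqref{V}. It is $C^1$ in $(u,x)$ and strictly increasing in $x$. Since $\partial_u\omega=\{x-X(t)\}/(1-u)^2$, formula \eqref{V} says that $\partial_uH+V\partial_xH=0$. Hence $H(u,z_u)=\Phi(z_0)$ is uniformly distributed, and $z_u$ has the law of $Z_u(t)$. Letting $u\uparrow1$ shows that $z_1=\phi_t^V(Z(t))$ has distribution function $F_t$. As $\phi^V_t$ is an increasing homeomorphism, $F_t=\Phi\circ\psi^V_t$. Thus $Z(t)=\psi_t^V(X(t))$, that is, $z_1=X(t)$.

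Now apply \eqref{gron} to this path, with $y_a=z_a$, once from each end. Both $|\phi^U_t(Z(t))-X(t)|$ and $|\psi_t^U(X(t))-Z(t)|$ are at most $e^K\int_0^1|(U-V)(u,t,z_u)|\dd u$. Square, use Jensen's inequality, take expectations and integrate over $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thmV}}
\begin{proof}
Let $\cR_T^2(U)$ be $\cR^2(U,V)$ with $\mathrm{d}t$ replaced by $p_T(t)\dd t$; the two are comparable. Because $V$ is a conditional mean,
\begin{equation}\label{pyth}
Pg_U^2=Pg_V^2+\cR_T^2(U),\qquad Pg_V^2<\infty .
\end{equation}

\noindent\textbf{A competitor in $\mathcal V_n$.}
Fix $\epsilon>0$. Clip $V$ at the levels $\pm K_0(a-|x|)_+$. The clipped field is $K_0$-regular, vanishes for $|x|\ge a$, and tends to $V$ in $\cR_T$ as $a\to\infty$ by dominated convergence. Extend it by zero in $(u,t)$ and mollify it. The mollifications converge boundedly and almost everywhere, and $Z_u(t)$ has a density. This yields a smooth, compactly supported $U^\circ$ that is $K'$-regular for some $K'<K$ and has $\cR_T(U^\circ)\le\epsilon$.

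Let $U_n=QU^\circ$ be the spline of Lemma~\ref{lemQ} on $[0,1]\times\cS\times\mathcal X$, extended by zero. The mesh widths tend to zero and $a_n\to\infty$. So $U_n\to U^\circ$ uniformly, and the supports stay in a fixed compact set. The first and pure second derivatives of $U_n$ are bounded by the supremum norms of those of $U^\circ$. Hence $U_n\in\mathcal V_n$ for large $n$, and $\cJ(U_n)\to0$.

\medskip\noindent\textbf{Comparison of the losses.}
Minkowski's inequality shows that $g_U\in\cG_n(1+2K)$ for all $U\in\mathcal U_n$. By Lemma~\ref{lemP} and the definition of $\hat V$,
\[
(1-\eta)^3Pg_{\hat V}^2\le P_ng_{\hat V}^2+\zeta_n\le P_ng^2_{U_n}+\cJ(U_n)+\zeta_n .
\]
Take expectations, let $n\to\infty$, and then let $\eta\downarrow0$. By \eqref{pyth}, $\limsup_n\E\,\cR_T^2(\hat V)\le\epsilon^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
\begin{proof}
Put $r_n=\cR(\hat V,V)+n^{-1/3}$ and $\psi=\psi^V$, viewed as a function of $(t,x)$. The true scores are $Z_{ij}=\psi_{T_{ij}}(X_{ij})$. Given the times, those of one subject are centered Gaussian with covariances $\rho(T_{ij},T_{ik})$, by Proposition~\ref{prop}.

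\medskip\noindent\textbf{Error of the scores.}
Proposition~\ref{prop} gives $P(\hat\psi-\psi)^2\lesssim r_n^2$, and \eqref{gron} gives $\hat\psi\in\cG_n(c)$ with $c=e^K(1+K)$. Choose a nonrandom $g_n\in\cG_n(c)$ that minimizes $P(g-\psi)^2$ over this class to within $1/n$. For every realization of the data, $P(g_n-\psi)^2\lesssim r_n^2$, and therefore $P(\hat\psi-g_n)^2\lesssim r_n^2$. Apply Markov's inequality to $P_n(g_n-\psi)^2$, and Lemma~\ref{lemP} with $\eta=1/2$ to $\hat\psi-g_n\in\cG_n(2c)$. Together they give
\begin{equation}\label{scores}
P_n(\hat\psi-\psi)^2=O_p(r_n^2).
\end{equation}

\noindent\textbf{A variance bound.}
Let $\mathcal H$ be the finite-dimensional space spanned by $\rho$ and all spline kernels with the given knots. Give it the Hilbert norm $\|f\|_\lambda^2=\E\av{f^2}+\cJ_\rho(f)$. With $\theta=n^{-1}\sum_iJ_i^{-1}\in[1/\max_iJ_i,\,1/2]$,
\begin{equation}\label{norm}
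\E\av{f^2}=(1-\theta)\E f^2(T_{11},T_{12})+\theta\,\E f^2(T_{11},T_{11})\asymp\|f\|_\LL^2+\int_\cS f^2(t,t)\dd t .
\end{equation}
So \eqref{rate} will follow from $\|\hat\rho-\rho\|_\lambda=O_p(r_n)$.

Lemma~\ref{lemS} with $h=n^{-1/6}$ gives $\|f\|_\infty\lesssim n^{1/6}\|f\|_\lambda$. Equivalently, the vector $e(s,t)$ of values of an orthonormal basis of $\mathcal H$ has Euclidean norm $\|e(s,t)\|\lesssim n^{1/6}$. Set
\[
\varepsilon_{ijk}=Z_{ij}Z_{ik}-\rho(T_{ij},T_{ik}),\qquad w_{ijk}=1+Z_{ij}^2+Z_{ik}^2 .
\]
Given the times, these have means $0$ and $3$ and bounded second moments. For any vector-valued array that is independent across subjects,
\[
\E\|\av{Y}-\E\av{Y}\|^2\le n^{-1}\max_{i,j,k}\E\|Y_{ijk}\|^2 .
\]
Use this with $Y=ee^\top$ and $Y=w\,ee^\top$ in the Frobenius norm, and with $Y=\varepsilon e$. The right side is $O(n^{-1/3})$ in the first two cases and $O(n^{-2/3})$ in the third. Each $f\in\mathcal H$ equals $\beta^\top e$ with $\|\beta\|=\|f\|_\lambda$. Hence, uniformly over $f\in\mathcal H$,
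\begin{equation}\label{three}
\begin{gathered}
\av{f^2}+\cJ_\rho(f)=\{1+o_p(1)\}\|f\|_\lambda^2,\\
\av{wf^2}\le\{3+o_p(1)\}\|f\|_\lambda^2,\qquad|\av{\varepsilon f}|\le O_p(n^{-1/3})\|f\|_\lambda .
\end{gathered}
\end{equation}

\noindent\textbf{Error of the correlation function.}
Let $\delta_{ij}=\hat Z_{ij}-Z_{ij}$. Since $|\hat Z_{ik}|\lesssim1+|X_{ik}|\lesssim1+|Z_{ik}|$,
\[
|G_{ijk}-Z_{ij}Z_{ik}|=|\delta_{ij}\hat Z_{ik}+Z_{ij}\delta_{ik}|\lesssim(|\delta_{ij}|+|\delta_{ik}|)\,w_{ijk}^{1/2}.
\]
By the Cauchy--Schwarz inequality, \eqref{scores} and \eqref{three}, uniformly over $f\in\mathcal H$,
\begin{equation}\label{cross}
|\av{(G-\rho)f}|\lesssim|\av{\varepsilon f}|+\{P_n(\hat\psi-\psi)^2\}^{1/2}\av{wf^2}^{1/2}\le O_p(r_n)\|f\|_\lambda .
\end{equation}
The spline $\rho^*=Q\rho$ of Lemma~\ref{lemQ} is positive semidefinite, and
\[
\|\rho^*-\rho\|_\infty^2+\cJ_\rho(\rho^*)+\cJ_\rho(\rho)\lesssim L_\rho^{-4}+\lambda_1+\lambda_2\lesssim n^{-2/3}.
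\]
Put $\hat f=\hat\rho-\rho$ and $f^*=\rho^*-\rho$, so that $\|f^*\|_\lambda\lesssim n^{-1/3}$. Comparing the values of \eqref{crit} at $\hat\rho$ and $\rho^*$ gives
\[
\av{\hat f^2}+\cJ_\rho(\hat\rho)\le\av{(f^*)^2}+\cJ_\rho(\rho^*)+2\av{(G-\rho)(\hat f-f^*)}.
\]
As $\cJ_\rho(\hat f)\le2\cJ_\rho(\hat\rho)+2\cJ_\rho(\rho)$, it follows from \eqref{three} and \eqref{cross} that
\[
\{1+o_p(1)\}\|\hat f\|_\lambda^2\le O_p(r_n^2)+O_p(r_n)\|\hat f\|_\lambda .
\]
Thus $\|\hat f\|_\lambda=O_p(r_n)$, which proves \eqref{rate}.

\medskip\noindent\textbf{Error of the generated curves.}
Pass through the process $t\mapsto\hat\phi_t(Z(t))$. Proposition~\ref{prop} and the Lipschitz bound on $\hat\phi_t$ give
\[
W_2(X,\tilde X)\le e^K\cR(\hat V,V)+e^KW_2(Z,\tilde Z).
\]
Let $\Sigma$ and $\hat\Sigma$ be the covariance operators of $Z$ and $\tilde Z$, and split $\hat\Sigma-\Sigma=D_+-D_-$ into positive and negative parts. Add independent centered Gaussian noises with covariances $D_+$ to $Z$ and $D_-$ to $\tilde Z$. The two sums have the same law, so
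\[
W_2(Z,\tilde Z)\le(\tr D_+)^{1/2}+(\tr D_-)^{1/2}.
\]
Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Sigma$, which sum to $1$. Since $\Sigma-\hat\Sigma\le\Sigma$, the min--max principle bounds the $k$th largest eigenvalue of $D_-$ by $\gamma_k$. This eigenvalue is also at most the Hilbert--Schmidt norm $\|\hat\rho-\rho\|_\LL$. Therefore
\[
\tr D_-\le\sum_k\min\{\gamma_k,\|\hat\rho-\rho\|_\LL\},\qquad\tr D_+=\tr D_-+\int_\cS\{\hat\rho(t,t)-1\}\dd t .
\]
The sum $\sum_k\min\{\gamma_k,x\}$ tends to $0$ as $x\downarrow0$. If $\cR(\hat V,V)=o_p(1)$, both traces are thus $o_p(1)$ by \eqref{rate}, and $W_2(X,\tilde X)=o_p(1)$.
\end{proof}

\subsection{Additional Lemmas}\label{sec:lemmas}

\begin{Lemma}[Empirical and Population Norms]\label{lemP}
Let Assumptions~\ref{a1}--\ref{a3} hold, and fix $c>0$ and $\eta\in(0,1)$. There are random variables $\zeta_n\ge0$ with $\E\zeta_n=o(n^{-2/3})$ such that, for $(\nu,\nu')=(P,P_n)$ and for $(\nu,\nu')=(P_n,P)$,
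\[
(1-\eta)^3\,\nu g^2\le\nu'g^2+\zeta_n\qquad\text{for all }g\in\cG_n(c).
\]
\end{Lemma}
\begin{proof}
On $\Omega=\cS\times[-\log n,\log n]$, every $g\in\cG_n(c)$ satisfies $|g|\le b:=c(1+\log n)$. For $0<r\le b$, take a uniform grid that cuts $\Omega$ into $m_r\lesssim r^{-2}n^{1/4}\log n$ rectangles $I$, on each of which every such $g$ varies by at most $\eta r$. Each $P(I)$ is positive, because $X(t)=\phi^V_t(Z(t))$ has full support. Also, $P_n(I)$ is an average of $n$ independent $[0,1]$-valued variables with mean $P(I)$, so its variance is at most $P(I)/n$. Hence
\[
\chi_r^2:=\sum_I\frac{\{P_n(I)-P(I)\}^2}{P(I)}\qquad\text{satisfies}\qquad\E\chi_r^2\le\frac{m_r}{n}.
\]
Let $A$ be the union of the rectangles that meet $\{|g|>r\}$. Then $|g|>(1-\eta)r$ on $A$. By the Cauchy--Schwarz inequality, $|P_n(A)-P(A)|\le P(A)^{1/2}\chi_r\le\eta P(A)+\chi_r^2/\eta$. For either order of the measures, it follows that
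\[
(1-\eta)\,\nu(\Omega\cap\{|g|>r\})\le(1-\eta)\,\nu(A)\le\nu'\{|g|>(1-\eta)r\}+\chi_r^2/\eta .
\]
Integrate against $2r\dd r$ over $[n^{-1/2},b]$, and recall that $\nu g^2=\int_0^\infty2r\,\nu\{|g|>r\}\dd r$. This proves the inequality with
\[
\zeta_n=\frac1n+\frac2\eta\int_{n^{-1/2}}^b r\chi_r^2\dd r+c^2\int_{|x|>\log n}(1+|x|)^2\dd(P+P_n).
\]
The middle term has mean $O(n^{-3/4}\log^2n)$. The last has mean $O(1/n)$, since $|X(t)|\lesssim1+|Z(t)|$ and $Z(t)$ is standard normal.
\end{proof}

\begin{Lemma}[Spline Approximation]\label{lemQ}
Divide the $l$th side of a box into at least three intervals of equal length $h_l$. There is a linear map $Q$ into the splines with these knots such that, for $f\in C^2$,
\[
\|\partial_l^aQf\|_\infty\le\|\partial_l^af\|_\infty\quad(a=0,1,2),\qquad\|Qf-f\|_\infty\le\sum_lh_l^2\|\partial_l^2f\|_\infty .
\]
The value of $Qf$ at a point depends only on $f$ within distance $2h_l$ in each coordinate. On $\cS\times\cS$ with $h_1=h_2$, $Q$ preserves symmetry and positive semidefiniteness.
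\end{Lemma}
\begin{proof}
In one dimension, rescale the knots to $0,\dots,m$. Let $f_k=f(k)$, and extrapolate linearly by $f_{-1}=2f_0-f_1$ and $f_{m+1}=2f_m-f_{m-1}$. With $B$ the centered cubic B-spline on $[-2,2]$, define
\[
Qf(y)=\sum_{k=-1}^{m+1}f_kB(y-k)=\sum_{k=0}^mf_kb_k(y),\qquad0\le y\le m.
\]
The weights $b_k$ sum to one and vanish for $|y-k|\ge2$. They are nonnegative, because $B(y-1)\ge B(y+1)$ for $y\ge0$, and symmetrically at the other end. This gives the case $a=0$. Differentiating a B-spline series takes differences of its coefficients and lowers its degree. So $(Qf)'$ and $(Qf)''$ are convex combinations of the first and second differences of $(f_k)$, which gives $a=1,2$. At a knot, $|Qf(k)-f_k|=|f_{k-1}-2f_k+f_{k+1}|/6\le\|f''\|_\infty/6$. Between knots, $Qf-f$ differs from its chord by at most $\|(Qf-f)''\|_\infty/8\le\|f''\|_\infty/4$. Hence $\|Qf-f\|_\infty\le\|f''\|_\infty$.

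On a box, apply this operator in each coordinate in turn. Each factor is a contraction in the supremum norm and commutes with derivatives in the other coordinates, so the bounds follow by telescoping. The last claim is clear from $Qf(s,t)=\sum_{k,l}b_k(s)f(k,l)b_l(t)$.
\end{proof}

\begin{Lemma}[Sobolev Inequality]\label{lemS}
For $f\in C^2(\cS\times\cS)$ and $0<h\le1$,
\[
\|f\|_\infty\le4h^{-1}\|f\|_\LL+16h\Delta,\qquad\text{where }\Delta=\|\partial_1^2f\|_\LL+\|\partial_2^2f\|_\LL .
\]
\end{Lemma}
\begin{proof}
On a square $I$ of side $r$, let $\Pi_l$ be the $\LL(I)$ projection onto the functions that are affine in coordinate $l$. Then $\Pi_I=\Pi_1\Pi_2$ projects onto the span of $1,s,t,st$. Every $q$ in this span has $\sup_I|q|\le4r^{-1}\|q\|_{\LL(I)}$, as one sees in the Legendre basis. Taylor's formula in each coordinate gives
\[
\|f-\Pi_If\|_{\LL(I)}\le\|f-\Pi_1f\|_{\LL(I)}+\|f-\Pi_2f\|_{\LL(I)}\le r^2\Delta .
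\]
Given a point $y$, choose nested squares $I_k\subset\cS\times\cS$ containing $y$, with sides $2^{-k}h$ for $k\ge0$, and put $q_k=\Pi_{I_k}f$. Then $|q_0(y)|\le4h^{-1}\|f\|_\LL$, and $|q_k(y)-f(y)|\le4\sup_{I_k}|f-f(y)|\to0$. Since $q_{k+1}-q_k=\Pi_{I_{k+1}}(f-q_k)$, we have $|q_{k+1}(y)-q_k(y)|\le8\cdot2^{-k}h\Delta$. Summing over $k$ completes the proof.
\end{proof}

\end{document}
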